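\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Ball}{\mathbb B}
\DeclareMathOperator{\conv}{conv}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\title{Blocks of the convex hull partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gnedin's partition generated by successive convex hulls of a fixed number $r\geq d+1$ of uniform points in a smooth, positively curved convex body in $\R^d$, the number of blocks is shown to be of exact order $\sqrt{n/\log n}$ if $d=2$ and $n^{1-1/d}$ if $d\geq 3$. No bounded density with bounded support yields a higher order. Both results are extended to hulls spanned by a number of points that grows like a power of the index, and they rest on an inequality of Sylvester type whose order is best possible.
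\end{abstract}

\section{Introduction}\label{intro}

Let $X_1,X_2,\ldots$ be independent points in $\R^d$ with an absolutely continuous distribution $\mu$, and let $\rho=(\rho_1,\rho_2,\ldots)$ be a sequence of integers $\rho_k\geq d+1$.

\begin{definition}
For $k=1,2,\ldots$ let $D_k$ be the convex hull of the $\rho_k$ earliest sample points lying outside $D_1\cup\dots\cup D_{k-1}$. These are the \emph{spanning points} of $D_k$. The \emph{convex hull partition} of $\Nat$ puts $i$ in the $k$th block if $D_k$ is the first hull to contain $X_i$.
\end{definition}

We write $K_n$ for the number of blocks that meet $\{1,\ldots,n\}$. The uncovered mass and the residual fractions are
$$H_k=1-\mu(D_1\cup\dots\cup D_k),\qquad W_k=H_k/H_{k-1}\qquad (H_0=1).$$
Almost surely $H_k>0$, since no sample point attains the essential supremum of the first coordinate. Let $\nu_k$ be $\mu$ conditioned on the complement of $D_1\cup\dots\cup D_k$. Given ${\cal F}_{k-1}=\sigma(D_1,\ldots,D_{k-1})$, the spanning points of $D_k$ are independent with law $\nu_{k-1}$, and
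\begin{equation}\label{W}
1-W_k=\nu_{k-1}(D_k).
\end{equation}

Gnedin \cite{Gnedin} introduced this construction as the motivating example of a constrained exchangeable partition, a notion which extends Pitman's partial exchangeability \cite{Pitman}. His result on $K_n$ \cite[Proposition 8]{Gnedin} concerns partitions whose $W_k$'s are i.i.d.\ with two finite logarithmic moments. In that case $K_n\sim\log n/\ex[-\log W_1]$ almost surely for every $\rho$ of subexponential growth. Chen and Winkel \cite{ChenWinkel} removed the moment assumptions from this law. On the line, the convex hull partition is covered by these results.

\begin{proposition}
If $d=1$ and $\rho_k=r\geq2$ for all $k$, then $K_n\sim\log n/(\frac12+\dots+\frac1r)$ almost surely.
\end{proposition}
\begin{proof}
Apply the distribution function of $\nu_{k-1}$ in (\ref{W}). Given ${\cal F}_{k-1}$, the variable $1-W_k$ is the range of $r$ independent uniforms. So the $W_k$'s are i.i.d.\ with density $r(r-1)w(1-w)^{r-2}$, and $\ex[-\log W_1]=\frac12+\dots+\frac1r$.
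\end{proof}

For $d\geq 2$ the shape of the uncovered set matters, and we know of no earlier analysis of the process. (It differs from the peeling of a fixed sample into convex layers, as in \cite{CalkaQuilan}.) One bound can be read off from the theory of random polytopes. A point outside the convex hull of all its predecessors is a spanning point. For uniform sampling in a ball and bounded $\rho$, the estimates of B\'ar\'any and Larman \cite{BaranyLarman} therefore give $\ex K_n\geq c\,n^{(d-1)/(d+1)}$. This exponent turns out not to be the true one.

We determine how far from the logarithmic law the example can be. Call a convex body \emph{smooth} if its boundary is $C^2$ with positive Gaussian curvature. Suppose that $\mu$ lives on a smooth body, where its density lies between two positive constants, and that $\rho_k\asymp k^\beta$ with $\beta\geq0$. Our main result, Proposition \ref{main}, gives
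\begin{equation}\label{rates}
K_n\asymp\left(\frac{n}{\log n}\right)^{\frac1{2+3\beta}}\quad(d=2),\qquad\qquad
K_n\asymp n^{\frac{d-1}{d+(d+1)\beta}}\quad(d\geq3),
\end{equation}
almost surely and in the mean. Here $\asymp$ means that the ratio eventually stays between two positive nonrandom constants. For instance, triangles in a disc produce of the order of $\sqrt{n/\log n}$ blocks. The upper bounds in (\ref{rates}) hold for every bounded density with bounded support, so smooth bodies are extremal in that class. Thus neither the logarithmic growth nor the insensitivity to $\rho$ extends to these partitions.

The rates have a simple informal explanation. If the uncovered set is a boundary layer of depth $y$, a simplex removes from it a volume of about $y^d$ near each vertex. In the plane a side of length $\theta$ meets the boundary at an angle of about $\theta$ and removes an area $y^2/\theta$, and averaging over $\sqrt y<\theta<1$ produces a logarithm. The difficulty is that the uncovered set is not known to resemble a layer. We avoid describing it, by proving two estimates that use only a bound on the density of $\nu_k$. Sections \ref{thick}--\ref{larger} bound the mass of a random hull from below, and Section \ref{layer} bounds from above the part of a boundary layer that it covers. The blocks are counted in Section \ref{count}. In Section \ref{sylvester} the same estimates give the exact order in an extremal form of Sylvester's problem.

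\section{Thick distributions}\label{thick}

From now on $d\geq2$. We write $|\cdot|$ for both volume and Euclidean norm, and $\Ball$ for the unit ball. The letters $c,C$ stand for positive constants that may change from line to line. In Sections \ref{thick}--\ref{larger} they depend only on $d$.

\begin{definition}
For $0<h\leq1$, a probability measure is \emph{$h$-thick} if it is concentrated on some convex body $Q$ and has density at most $1/(h|Q|)$.
\end{definition}

The property is affinely invariant, and it persists when $h$ is decreased. By John's theorem we may choose coordinates with $d^{-1}\Ball\subset Q\subset\Ball$, and then the density is at most $C/h$.

Put $\psi(s)=1$ for $s\geq1$, and for $0<s\leq1$ put
$$\psi(s)=s\log(e/s)\quad(d=2),\qquad\qquad \psi(s)=s^{d-1}\quad(d\geq3).$$
This function is nondecreasing, satisfies $\psi(s)\leq2\min(1,\sqrt s)$, and
\begin{equation}\label{psi}
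\psi(as)\geq a^{d-1}\psi(s)\quad(0<a\leq1),\qquad
\psi(bs)\geq\tfrac14 b^{3/4}\psi(s)\quad(1\leq b\leq1/s).
\end{equation}
For $d=2$ these two inequalities follow from concavity and from $1+\log b\leq4b^{1/4}$, respectively.

For $D$ the convex hull of $m$ independent points with law $\nu$, define
$$I_m(\nu,s)=\ex\min\{\nu(D),\sqrt s\}.$$
This is nondecreasing in $m$ and $s$. The truncation will provide concentration in Section \ref{count}.

\begin{proposition}\label{mass}
If $\nu$ is $h$-thick, $m\geq d+1$ and $s=m^{2/(d-1)}h$, then $I_m(\nu,s)\geq c\,\psi(s)$.
\end{proposition}

We first prove the estimate for simplices,
\begin{equation}\label{simplex}
I_{d+1}(\nu,h)\geq c\,\psi(h)\qquad\text{for all $h$-thick }\nu.
\end{equation}
The following reduction excludes measures that are nearly flat. Let $M=4d+5$.

\begin{proposition}\label{reduction}
It suffices to prove the inequality in {\rm(\ref{simplex})} for probability measures $\nu$ on $\Ball$ with density at most $C/h$ that satisfy
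\begin{equation}\label{slab}
\nu(\Sigma)\leq Cw^{1/M}\qquad\text{for every slab $\Sigma$ of width }w.
\end{equation}
\end{proposition}
\begin{proof}
Let $\nu$ be $h$-thick with $|Q|=1$. Choose a convex body $E\subset Q$ maximising $\nu(E)^M/|E|$. The ratio is continuous in $E$ and at most $|E|^{M-1}h^{-M}$, so the maximum exists by Blaschke's selection theorem. Put $a=\nu(E)$, $b=a^{1-M}$ and $\nu'=\nu(\,\cdot\mid E)$.

Comparison with $Q$ gives $|E|\leq a^M$. Hence the density of $\nu'$ is at most $1/(ah)\leq1/(bh|E|)$, so that $bh\leq 1$ and $\nu'$ is $bh$-thick. Comparison with $E\cap\Sigma$ gives $\nu'(\Sigma)\leq(|E\cap\Sigma|/|E|)^{1/M}$. Thus, once $E$ is in John's position, $\nu'$ has the stated properties with $bh$ in place of $h$.

All $d+1$ points fall in $E$ with probability $a^{d+1}=b^{-1/4}$. Also $\nu\geq a\nu'\geq b^{-1/2}\nu'$. Therefore
$$I_{d+1}(\nu,h)\geq b^{-3/4}I_{d+1}(\nu',bh),$$
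and by (\ref{psi}) the estimate for $\nu'$ implies the estimate for $\nu$.
\end{proof}

\section{Random simplices}\label{simplices}

In this section $\nu$ is as in Proposition \ref{reduction}, and $D=\conv(X_1,\ldots,X_{d+1})$ for independent points $X_i$ with law $\nu$.

\begin{proof}[Proof of {\rm(\ref{simplex})} for $d\geq3$]
By (\ref{slab}), each $X_i$ is within distance $w$ of the affine hull of its predecessors with probability at most $Cw^{1/M}$. So $\prob(|D|\geq\eta)\geq1/2$ for some $\eta=\eta(d)>0$. With probability at least $1/3$, the points $X_1,\ldots,X_d$ are therefore such that
$$\{x\in\Ball:\ |\conv(X_1,\ldots,X_d,x)|\geq\eta\}$$
has mass at least $1/4$. Fix such points. The part $G$ of this set on one of the sides of their hyperplane has mass at least $1/8$.

Choose affine coordinates in which some point of $G$ is the origin and $X_i$ is the basis vector $e_i$. The change of coordinates and its inverse have Lipschitz constants at most $C$. The function $t(x)=1-\sum_i x_i$ is a ratio of volumes of simplices, so $c\leq t\leq C$ on $G$. The map $\Phi(x)=x/t(x)$ is injective on $G$, with Jacobian $t^{-d-1}$. Hence the image $\lambda$ of $\nu|_G$ lives in $[-C,C]^d$ and has density at most $C/h$.

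If $x,z\in G$ and $u=\Phi(z)-\Phi(x)$ has nonnegative coordinates, then
$$z=\frac{t(z)}{t(x)}\,x+\sum_{i=1}^d t(z)u_ie_i$$
is a convex combination, because $\sum_iu_i=1/t(z)-1/t(x)$. So for $X_{d+1}\in G$, the mass $\nu(D)$ is at least the $\lambda$-mass of the points that dominate $\Phi(X_{d+1})$ coordinatewise.

We now use a decomposition familiar from random partial orders (cf.\ \cite{Winkler}). Cut space into cubes of side $\varepsilon h$ and group them into chains in the direction $(1,\ldots,1)$. At most $J=C(\varepsilon h)^{1-d}$ chains meet the support of $\lambda$. The chains of mass at least $\gamma=1/(16J)$ carry total mass at least $1/16$. Each cube has mass at most $C\varepsilon^dh^{d-1}$, which is at most $\gamma/4$ for a small $\varepsilon=\varepsilon(d)$.

From each chain of mass at least $\gamma$, remove cubes from the top until the removed mass first reaches $\gamma/4$. At least half of the mass of the chain remains, and every remaining point is dominated by all the removed points. Consequently $\prob(\nu(D)\geq\gamma/4)\geq\frac13\cdot\frac1{32}$. Since $\gamma=ch^{d-1}$, this proves (\ref{simplex}).
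\end{proof}

In the plane this argument misses the logarithm. We recover it by finding a contribution of order $h$ on each of about $\log(1/h)$ scales. Say that three points form a \emph{cap} if the one with the middle abscissa lies above the segment joining the other two.

\begin{proof}[Proof of {\rm(\ref{simplex})} for $d=2$]
By monotonicity we may assume that $h$ is small. Fix $X_3$ and move it to the origin. By (\ref{slab}), after a reflection if necessary, $G=\{x_2\geq w\}$ has mass at least $1/4$, where $w>0$ is a constant. Put $\Phi(x)=(x_1/x_2,1/x_2)$. For $x,x',z\in G$, the point $z$ belongs to $\conv(0,x,x')$ if $\Phi(z)$ lies vertically above the segment with endpoints $\Phi(x),\Phi(x')$.

Let $\lambda$ be the image of $\nu(\,\cdot\mid G)$ under $\Phi$. After a fixed homothety, $\lambda$ is a probability measure on $[0,1]^2$ with density at most $C/h$. Within the support of $\nu$, the preimage of a vertical strip of width $u$ lies in a slab of width $Cu$. So by (\ref{slab}), a vertical strip of $\lambda$-mass at least $1/8$ has width at least $c$.

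Let $g(x,y)$ be the $\lambda$-mass vertically above the segment $xy$. It is enough to show that
\begin{equation}\label{goal}
I:=\iint\min\{g(x,y),\sqrt h\}\,\lambda(dx)\lambda(dy)\geq c\,\psi(h).
\end{equation}
We may assume $I\leq\psi(h)$. Then three independent points with law $\lambda$ form a cap with probability
$$q=3\iint g\,d\lambda\,d\lambda\leq3I/\sqrt h\leq3\sqrt h\log(e/h).$$

Fix $N$, a power of $4$ with $16\leq N\leq h^{-1/8}$. Cut the square into $N$ vertical strips of equal mass, numbered from the left. For even $i$ let $Y_i$ be independent points, $Y_i$ having law $\lambda$ conditioned on strip $i$. Some three of them form a cap with probability at most $N^3q\leq1/2$.

Suppose there is no cap. Then the slopes $s_i$ of the segments $Y_iY_{i+2}$ are nondecreasing, and $s_i$ lies between the slopes of $Y_2Y_{i+2}$ and $Y_iY_N$. For $N/4\leq i\leq3N/4$, each of the last two segments crosses a strip of mass at least $1/8$, hence $|s_i|\leq C$. So at least half of the $N/4$ even indices $i\in(N/4,3N/4]$ satisfy
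\begin{equation}\label{flat}
|s_i-s_{i-2}|\leq C/N.
\end{equation}
Only indices in this range are considered below. The expected number of those satisfying (\ref{flat}) is at least $N/16$.

Next cut every strip into vertical substrips of equal mass $b$, where $\varepsilon hN/2\leq b\leq\varepsilon hN$ and $\varepsilon\leq 1$ is a small constant. Call a substrip narrow if its width is at most $32b$. The other substrips have total mass at most $1/32$, so on average they contain at most $N/32$ of the $Y_i$'s. Call $i$ good if (\ref{flat}) holds and $Y_i$ lies in a narrow substrip. The expected number of good indices is at least $N/32$.

Given the $Y$'s, draw $Z_i$ from $\lambda$ conditioned on the substrip containing $Y_i$. If $i$ is good, the part of this substrip between the lines $Y_{i-2}Y_i$ and $Y_iY_{i+2}$ has area at most $Cb^2/N$. The point $Z_i$ falls there with probability at most $Cb/(hN)\leq C\varepsilon$, and we fix $\varepsilon$ to make this at most $1/2$.

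Otherwise $Z_i$ is above both lines or below both. If it is above, it forms a cap with $Y_i$ and that one of $Y_{i\pm2}$ which is on the same side of $Y_i$ as $Z_i$. If it is below, it forms a cap with $Y_i$ and the other one. Hence
$$\sum_{i,\pm}\prob(Y_{i\pm2},Y_i,Z_i\text{ form a cap})\geq N/64.$$
The middle point of such a cap is $Y_i$ or $Z_i$. The pair $(Y_i,Z_i)$ is exchangeable and independent of $Y_{i\pm2}$, so half of the sum comes from caps with middle point $Z_i$. Given $Y_{i\pm2}$ and $Y_i$, a cap of this kind has probability at most $b^{-1}\min\{g(Y_{i\pm2},Y_i),b\}$. Note that $b\leq\sqrt h$.

Let $F(x)$ be the $\lambda$-mass to the left of $x$. We have shown that
$$\iint_{1/N\leq|F(x)-F(y)|\leq3/N}\min\{g(x,y),\sqrt h\}\,\lambda(dx)\lambda(dy)\ \geq\ \frac b{N^2}\cdot\frac N{128}\ \geq\ \frac{\varepsilon h}{256}.$$
The domains of integration are disjoint for distinct powers $N$ of $4$, and at least $c\log(e/h)$ values of $N$ are admissible. Summation gives (\ref{goal}).
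\end{proof}

\section{Larger hulls}\label{larger}

We show that either the hull of $m$ points has mass bounded away from zero on average, or half of $\nu$ lies in at most $m$ small convex cells. Inside each cell (\ref{simplex}) applies. The cells come from the nets of Dudley \cite{Dudley} and Bronshteyn and Ivanov \cite{BI}, placed on a floating body of $\nu$. The use of floating bodies for random polytopes goes back to \cite{BaranyLarman}.

We need the following theorem of Hayakawa, Lyons and Oberhauser \cite[Theorem 14]{HLO}. \emph{If every closed halfspace containing $x$ has $\nu$-mass at least $3d/m$, then $x$ lies in the convex hull of $m$ independent points with law $\nu$ with probability at least $1-2^{-d}$.}

\begin{proof}[Proof of Proposition {\rm\ref{mass}}]
For bounded $m$ the claim follows from (\ref{simplex}) and (\ref{psi}), so let $m$ be large. Assume that $\nu$ lives on $\Ball$ and has density at most $C/h$. Put $\alpha=3d/m$, and let $T\subset\Ball$ be the set of $x$ such that every closed halfspace containing $x$ has mass at least $\alpha$.

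If $\nu(T)\geq1/4$, the quoted theorem gives $\ex\,\nu(D)\geq1/8$. Then $I_m(\nu,s)\geq\frac18\min(1,\sqrt s)\geq\psi(s)/16$. So assume $\nu(T)<1/4$.

The set $T$ is the intersection of all closed halfspaces of mass greater than $1-\alpha$. By Helly's theorem, applied inside $\Ball$, it is nonempty when $(d+1)\alpha<1$. By the same theorem, if a closed halfspace $G$ misses $T$, then $G\cap\Ball$ is covered by the complements of at most $d+1$ of these halfspaces. Thus
\begin{equation}\label{helly}
G\cap T=\varnothing\quad\Longrightarrow\quad\nu(G)\leq(d+1)\alpha.
\end{equation}

Take a $\theta$-net $u_1,\ldots,u_J$ of the sphere of radius $3$, with $J\leq C\theta^{1-d}$. Choose $\theta\leq1$ to be a constant multiple of $m^{-1/(d-1)}$, so large that $J(d+1)\alpha\leq1/4$. In particular $J\leq m$. Let $t_j$ be the point of $T$ nearest to $u_j$, and let $v_j$ be the unit vector in the direction of $u_j-t_j$.

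Consider $x\in\Ball\setminus T$. Write $x=t+rv$, where $t$ is the nearest point of $T$, $r>0$ and $|v|=1$. The ray from $t$ through $x$ meets the sphere at a point $u$, whose nearest point in $T$ is also $t$. Choose $j$ with $|u-u_j|\leq\theta$. The nearest point map is $1$-Lipschitz, so $|t-t_j|\leq\theta$. The vectors $u-t$ and $u_j-t_j$ have length at least $2$ and differ by at most $2\theta$, so $|v-v_j|\leq\theta$. Since $v$ and $v_j$ are outer normals of $T$ at $t$ and $t_j$,
$$0\geq\langle t-t_j,v_j\rangle\geq\langle t-t_j,v_j-v\rangle\geq-\theta^2.$$
Together with $\langle v,v_j\rangle\geq1/2$ this yields $r/2-\theta^2\leq\langle x-t_j,v_j\rangle\leq r$.

If $r>4\theta^2$, then $x$ lies in the halfspace $\{z:\langle z-t_j,v_j\rangle\geq\theta^2\}$, which misses $T$. By (\ref{helly}) these $J$ halfspaces have total mass at most $1/4$. If $r\leq4\theta^2$, then $x$ lies in the convex cell
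$$Q_j=\{z:\ |z-t_j|\leq5\theta,\ |\langle z-t_j,v_j\rangle|\leq4\theta^2\},\qquad |Q_j|\leq Cm^{-(d+1)/(d-1)}.$$
So the cells cover mass at least $1/2$.

Choose disjoint sets $Q_j'\subset Q_j$ with the same union, and keep those whose mass $a_j$ is at least $1/(4m)$. Their total mass is at least $1/4$. For each of them the measure $\lambda_j=\nu(\,\cdot\mid Q_j')$ lives on $Q_j$ and has density at most $Cm/h$. Hence it is $h'$-thick with $h'=\min(1,cs)$, where we take $c\leq1$. With probability bounded below, at least $d+1$ of the $m$ points fall in $Q_j'$. Given which points do so, they are independent with law $\lambda_j$. As $\nu\geq\sum a_j\lambda_j$ and $\sum a_j\leq1$, we obtain from (\ref{simplex}) and (\ref{psi})
\[
I_m(\nu,s)\geq\sum_ja_j\,\ex\min\{\lambda_j(D),\sqrt s\}\geq c\sum_ja_jI_{d+1}(\lambda_j,h')\geq c\,\psi(s).\qedhere
\]
\end{proof}

\section{The boundary layer}\label{layer}

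Let $Q$ be a smooth convex body with the origin in its interior. Constants now depend on $Q$. Let $\|\cdot\|$ be the gauge of $Q$, and put
$$\delta(x)=1-\|x\|^2,\qquad A_y=\{x:0\leq\delta(x)\leq y\}\quad(0<y\leq1).$$
Away from the origin the Hessian of $\|x\|^2$ is continuous, positive definite and homogeneous of degree zero. Therefore, for all $x,z$,
\begin{equation}\label{quad}
c|z-x|^2\leq\delta(x)+\langle\nabla\delta(x),z-x\rangle-\delta(z)\leq C|z-x|^2.
\end{equation}
We have $|A_y|=(1-(1-y)^{d/2})|Q|\geq y|Q|$. On $A_{1/2}$ the gradient of $\delta$ is bounded away from zero, and the level sets are convex surfaces. By the coarea formula, every ball $B$ of radius $s$ satisfies
\begin{equation}\label{ball}
|A_y\cap B|\leq Cys^{d-1}\qquad(y\leq1/2).
\end{equation}

\begin{proposition}\label{shell}
Let $m\geq d+1$ and $m^{2/(d-1)}y\leq1$, and let $D$ be the convex hull of $m$ points of $Q$. Then
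\begin{equation}\label{sure}
|D\cap A_y|\leq Cmy^{(d+1)/2}.
\end{equation}
If the points are independent with a common density bounded by $L$, then
\begin{equation}\label{mean}
\ex|D\cap A_y|\leq CLy^2\,\psi(m^{2/(d-1)}y).
\end{equation}
\end{proposition}
\begin{proof}
Since $L\geq1/|Q|$, both claims are trivial for $y>1/(2d+2)$. Assume $y\leq1/(2d+2)$ and put $A=A_{(d+1)y}$.

Let $z\in D\cap A_y$. By Carath\'eodory's theorem, $z$ is a convex combination $\sum\lambda_pp$ of the given points in which some point $x$ has weight at least $1/(d+1)$. Let $S$ be the set of the other points. Concavity of $\delta$ gives $x\in A$. Apply the left inequality of (\ref{quad}) with base point $z$ to every $p$, and average. This gives $\sum\lambda_p|p-z|^2\leq Cy$. It follows that
$$|z-x|^2\leq Cy,\qquad\sum_{p\in S}\lambda_p|p-x|^2\leq Cy,\qquad|\langle\nabla\delta(x),z-x\rangle|\leq Cy,$$
where the last bound uses (\ref{quad}) again. Since $z-x=\sum_{p\in S}\lambda_p(p-x)$, the vector $z-x$ belongs to
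$$U(x,S)=\big\{u\in Cy\,\Gamma:\ |u|\leq C\sqrt y,\ |\langle\nabla\delta(x),u\rangle|\leq Cy\big\},$$
where
$$\Gamma=\conv\Big(\{0\}\cup\Big\{\frac{p-x}{|p-x|^2}:p\in S\Big\}\Big).$$
The set $U(x,S)$ lies in a ball of radius $C\sqrt y$ and in a slab of width $Cy$. Summing over the choices of $x$ proves (\ref{sure}). For (\ref{mean}) we condition on $S$, and see that it is enough to prove
\begin{equation}\label{integral}
\int_A|U(x,S)|\,dx\leq Cm^{-1}y^2\,\psi(m^{2/(d-1)}y)
\end{equation}
for every set $S$ of $m-1$ points. For $x\notin S$ let $p=p(x)$ be a nearest point of $S$, and let $\ell=\ell(x)=|x-p|$. Then $\Gamma\subset\ell^{-1}\Ball$.

Let $d=2$. Then $|U(x,S)|\leq Cy^2/\max(\ell,\sqrt y)$. By (\ref{ball}), the set $\{x\in A:\ell<s\}$ has area at most $Cy\min(ms,1)$. So the integral in (\ref{integral}) is at most
$$Cy^3\int_{\sqrt y}^\infty\min(ms,1)\,\frac{ds}{s^2}\leq Cmy^3\log\frac e{m^2y},$$
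as required.

Let $d\geq3$. Here we must use the fact that $\Gamma$ is often thin. Define
$$\omega(x)=\max_{q\in S\setminus\{p\}}\min\Big(\frac{|q-p|}\ell,\frac\ell{|q-p|}\Big)\leq1,$$
and let $a(x)=|q-p|$ for a maximising $q$. Every $q\in S$ satisfies $|q-x|\geq\max(\ell,|q-p|/2)$. Hence the distance from $(q-x)/|q-x|^2$ to the line $\R(p-x)$ is at most $|q-p|/|q-x|^2\leq4\omega/\ell$. So $\Gamma$ lies in a box with one side $2/\ell$ and $d-1$ sides $8\omega/\ell$. A hyperplane section of this box is no larger than its surface area, which is at most $C\omega^{d-2}\ell^{1-d}$. Using the slab we get $|U(x,S)|\leq Cy^d\omega\ell^{1-d}$. It remains to show that
\begin{equation}\label{omega}
\int_A\omega\,\ell^{1-d}\,dx\leq Cmy.
\end{equation}

Below, $s$ and $t$ run over the integer powers of $2$. Call a set $t$-separated if its points are at mutual distances at least $t$. Call $p\in S$ $t$-active if $t\leq|q-p|<2t$ for some $q\in S$. Let $N(t)$ be the largest size of a $t$-separated set of $t$-active points. We claim that
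\begin{equation}\label{active}
\sum_tN(t)\leq Cm.
\end{equation}
This is the kind of counting that underlies the pair decompositions of Callahan and Kosaraju \cite{CK}. Choose maximal $t$-separated sets $S_t\subset S$ with $S_{2t}\subset S_t$. If $t\leq|q-p|<2t$, there are points of $S_{t/4}$ within $t/4$ of $p$ and of $q$. They are distinct and less than $3t$ apart, so they do not both belong to $S_{4t}$. Thus every $t$-active point is within $3t$ of $S_{t/4}\setminus S_{4t}$. A ball of radius $3t$ contains at most $7^d$ points of a $t$-separated set. Hence $N(t)\leq7^d(\#S_{t/4}-\#S_{4t})$, and (\ref{active}) follows by telescoping.

Now let $E_{s,t}$ be the set of $x\in A$ with $s\leq\ell(x)<2s$ and $t\leq a(x)<2t$. Take a maximal $t$-separated subset of $\{p(x):x\in E_{s,t}\}$. It has at most $N(t)$ points, and for every $x\in E_{s,t}$ it contains a point $p'$ with $|p'-p(x)|<t\leq a(x)$. We must have $|p'-p(x)|<\ell(x)$, since otherwise $q=p'$ would give a larger value in the definition of $\omega(x)$. So $|x-p'|<4s$. Thus $E_{s,t}$ is covered by $N(t)$ balls of radius $4s$, and (\ref{ball}) gives $|E_{s,t}|\leq CN(t)ys^{d-1}$. On $E_{s,t}$ the integrand in (\ref{omega}) is at most $2\min(s/t,t/s)s^{1-d}$. Summing first over $s$ and then, by (\ref{active}), over $t$ proves (\ref{omega}).
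\end{proof}

\section{Counting the hulls}\label{count}

We return to the partition. Call $\rho$ \emph{regular} if there is a constant $R$ such that
$$\rho_j\leq R\rho_k\qquad\text{whenever }j\leq2k.$$
Bounded sequences are regular, as are those with $\rho_k\asymp k^\beta$, $\beta>0$. Every regular sequence grows at most polynomially. For $k\geq2$ put
$$\sigma_k=\begin{cases}1/(k\log k),&d=2,\\ k^{-1/(d-1)},&d\geq3,\end{cases}\qquad
y_k=\sigma_k\,\rho_k^{-2/(d-1)},\qquad n_k=\frac{k\rho_k}{y_k},$$
and let $\kappa_n=\min\{k\geq2:n_k\geq n\}$. The scale $\sigma_k$ is chosen so that, for every fixed $b>0$,
\begin{equation}\label{scale}
k\,\psi(b\sigma_k)\to b^{d-1}\qquad\text{as }k\to\infty.
\end{equation}
Events $E_k$ hold with \emph{overwhelming probability} if $1-\prob(E_k)\leq\exp(-k^c)$ for all large $k$. Constants may now depend on $\mu$ and $\rho$.

\begin{proposition}\label{main}
Let $d\geq2$, and let $\rho$ be regular with $\rho_k\geq d+1$.
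\begin{itemize}
\item[\rm(i)] If $\mu$ has a bounded density with bounded support, then $H_k\leq Cy_k$ and $K_n\leq C\kappa_n$ with overwhelming probability, as $k\to\infty$ and $n\to\infty$ respectively.
\item[\rm(ii)] If $\mu$ is concentrated on a smooth convex body, on which its density lies between two positive constants, then also $H_k\geq cy_k$ and $K_n\geq c\kappa_n$ with overwhelming probability. In this case $K_n\asymp\kappa_n$ almost surely, and $\ex K_n^p\asymp\kappa_n^p$ for every $p>0$.
\end{itemize}
\end{proposition}

For $\rho_k\asymp k^\beta$ the order of $\kappa_n$ is the one displayed in (\ref{rates}).

\begin{proof}
We start with the upper bound on $H_k$. In case (i), $\mu$ is $h_0$-thick for some $h_0$, and then $\nu_j$ is $h_0H_j$-thick. By regularity there is $C_0\geq1$ such that $y_k\leq C_0y_j$ for $k\leq j\leq2k$. Put $\Lambda=\log(2C_0)$, and let $B$ be a large constant.

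For $k<j\leq2k$, on the event $\{H_{j-1}>By_k\}$, apply Proposition \ref{mass} to $\nu_{j-1}$ with $m=\rho_j$ and $h=h_0By_k$. The corresponding $s$ lies between $c_1B\sigma_k$ and $C_1B\sigma_k$, where $c_1,C_1$ do not depend on $B$. Put $\varepsilon=(C_1B\sigma_k)^{1/2}$ and $\xi_j=\min(1-W_j,\varepsilon)$. By (\ref{W}) and (\ref{scale}) we can fix $B$ so that, on this event and for all large $k$,
$$\ex[\xi_j\mid{\cal F}_{j-1}]\geq c\,\psi(c_1B\sigma_k)\geq4\Lambda/k.$$
Since $e^{-u}\leq1-u/2$ on $[0,1]$, successive conditioning gives
$$\ex\prod_{j=k+1}^{2k}1(H_{j-1}>By_k)\,e^{-\xi_j/\varepsilon}\leq e^{-2\Lambda/\varepsilon}.$$
So the event that $H_{2k}>By_k$ and $\sum\xi_j\leq\Lambda$ has probability at most $e^{-\Lambda/\varepsilon}$. We always have $H_{2k}\leq H_k\exp(-\sum\xi_j)$. Hence the ratios $u_k=H_k/y_k$ satisfy
\begin{equation}\label{halve}
u_{2k}\leq\max(C_0B,\,u_k/2)
\end{equation}
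with overwhelming probability.

There is also a deterministic bound $u_j\leq1/y_j\leq j^{C_2}$. Given $k$, start from $j=\lceil k^\gamma\rceil$, where $0<\gamma<1/(C_2+1)$. Apply (\ref{halve}) along $j,2j,4j,\ldots$ until reaching $k'=2^ij\in(k/2,k]$. All these steps succeed with overwhelming probability, and $2^{-i}u_j\leq2j^{C_2+1}/k\to0$. So $u_{k'}\leq C_0B$, and $H_k\leq H_{k'}\leq C_0^2By_k$.

We turn to the lower bound on $H_k$ in case (ii). Let $f_0>0$ be a lower bound for the density on the body $Q$. Put $y=by_k$, with a small constant $b\leq1$, and for $j\leq k$ put
$$\zeta_j=\frac{|D_j\cap A_y|}{|A_y|}\;1\big(H_{j-1}\geq\tfrac12f_0|A_y|\big).$$
By regularity $\rho_j^{2/(d-1)}y\leq Cb\sigma_k\leq1$ for large $k$. On the event in the indicator, the density of $\nu_{j-1}$ is at most $C/y$. By Proposition \ref{shell} and (\ref{scale}) we can fix $b$ so that, for all large $k$,
$$\zeta_j\leq Ck^{-1/2}=:\eta,\qquad\ex[\zeta_j\mid{\cal F}_{j-1}]\leq C\psi(Cb\sigma_k)\leq\frac1{8k}.$$
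Since $e^u\leq1+2u$ on $[0,1]$, we get $\ex\exp(\sum\zeta_j/\eta)\leq e^{1/(4\eta)}$. So $\sum\zeta_j\leq1/2$ with probability at least $1-e^{-1/(4\eta)}$. On that event, induction on $j\leq k$ shows that every indicator equals $1$ and that at least half of $A_y$ is not covered by $D_1,\ldots,D_j$. In particular $H_k\geq f_0|A_y|/2\geq cy_k$.

Finally we pass to $K_n$. Let $\tau_k$ be the index of the last spanning point of $D_k$, with $\tau_0=0$. This is the formation sequence of \cite{Gnedin}. If $\tau_k>n$ then $K_n\leq k$, and if $\tau_k\leq n$ then $K_n\geq k$. Given all the hulls, the increments $\tau_j-\tau_{j-1}$ are independent, the $j$th being the number of Bernoulli trials with success probability $H_{j-1}$ needed for $\rho_j$ successes.

The stages $k/2<j\leq k$ require at least $k\rho_k/(2R)$ successes. If $H_{\lfloor k/2\rfloor}\leq Cy_k$, each of their trials succeeds with probability at most $Cy_k$. So the Chernoff bound gives $\tau_k\geq cn_k$ with overwhelming probability in case (i). Likewise, the first $k$ stages require at most $Rk\rho_k$ successes. If $H_k\geq cy_k$, each of their trials succeeds with probability at least $cy_k$. So $\tau_k\leq Cn_k$ with overwhelming probability in case (ii).

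Regularity implies $n_j/n_k\leq Cj/k$ for $2\leq j\leq k$. For a large integer constant $L$ it follows that $\tau_k>n$ at $k=L\kappa_n$, and in case (ii) that $\tau_k\leq n$ at $k=\lfloor(\kappa_n-1)/L\rfloor$. As $n_k$ grows at most polynomially, $\kappa_n\geq n^c$, so these events have overwhelming probability in terms of $n$ as well. The last assertions follow from the Borel--Cantelli lemma and the bound $K_n\leq n$.
\end{proof}

Some assumption on $\mu$ is needed in (i). If the construction is run with the uniform distribution on a sphere, then every point is a spanning point, and $K_n$ is linear for bounded $\rho$. Proposition \ref{main} determines only the order of growth. We do not know whether $K_n/\kappa_n$ converges for the ball with constant $\rho$, or whether $K_n$ is then asymptotically normal.

\section{Example: Sylvester's problem for thin sets}\label{sylvester}

Let $p_m(\nu)$ be the probability that a point with law $\nu$ falls in the convex hull of $m$ further independent points with that law. For absolutely continuous $\nu$, a sample of $d+2$ points fails to be in convex position with probability $(d+2)p_{d+1}(\nu)$. Sylvester's problem asks for this probability when $\nu$ is uniform on a convex body.

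Scheinerman and Wilf \cite{SW} considered nonconvex planar sets, for which a thin annulus makes the probability arbitrarily small. For general distributions, estimates of the missing mass $1-p_m(\nu)$ are given in \cite{BFGHR, Brunel}. They are informative when the hull captures most of the mass. The next result says how small $p_m(\nu)$ can be, uniformly in the sample size and the thickness.

\begin{proposition}
For $d\geq2$, $m\geq d+1$ and $0<h\leq1$,
$$c\,\psi(m^{2/(d-1)}h)\ \leq\ \inf\{p_m(\nu):\nu\text{ is $h$-thick}\}\ \leq\ C\,\psi(m^{2/(d-1)}h),$$
where $c,C$ depend only on $d$. The upper bound holds for the uniform distribution on the outer spherical shell that occupies the fraction $h$ of a ball.
\end{proposition}
\begin{proof}
Since $p_m(\nu)=\ex\,\nu(D)$, the lower bound follows from Proposition \ref{mass}. The upper bound is trivial if $m^{2/(d-1)}h\geq1$. Otherwise take $Q=\Ball$ and choose $y$ with $|A_y|=h|\Ball|$, so that $y\leq h$. The uniform distribution $\nu$ on $A_y$ is $h$-thick, with density $L=1/|A_y|\leq C/y$. By (\ref{mean}),
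\[
p_m(\nu)=L\,\ex|D\cap A_y|\leq CL^2y^2\psi(m^{2/(d-1)}y)\leq C\psi(m^{2/(d-1)}h).\qedhere
\]
\end{proof}

In particular, consider bounded measurable sets that fill the fraction $h$ of their convex hull. The infimum, over such sets, of the probability that $d+2$ uniform points are not in convex position is of order $h\log(e/h)$ in the plane and of order $h^{d-1}$ for $d\geq3$.

\end{document}
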